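# Batch Normalization in the Last Layer Takes Wide Neural Networks out of the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

In a randomly initialized network of width $M$, the largest eigenvalue of the Fisher information matrix (FIM) is of order $M$. Under the squared loss, this forces a learning rate of order $1/M$, at which the network acts as a kernel method. For a fixed sample size, batch normalization of the output does not remove this eigenvalue at initialization. We prove that it removes it during training. At any fixed depth, the inverse of the largest eigenvalue grows with the sum of the squared step lengths, so one clipped gradient step reduces the eigenvalue from order $M$ to order one. Clipped gradient descent, with suitable hyperparameters that do not depend on the width, then reaches zero loss at a width-independent rate while the hidden features move by order one. Its infinite-width limit follows the update rule of the maximal update parameterization. This limit can learn halfspaces from a number of samples linear in the dimension, whereas kernel methods need a polynomial of arbitrarily high degree. Neither mean subtraction alone nor batch normalization in the middle layers reduces the eigenvalue in this way.

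## 1 Introduction

Batch normalization lets deep networks train with large learning rates [1], and experiments attribute much of its benefit, including better generalization, to those learning rates [2]. A theory of this effect should explain why the large steps are stable and what the network gains from them.

Karakida, Akaho and Amari approached the first question through the FIM. Its largest eigenvalue $\lambda_{max}$ is proportional to the width $M$ at random initialization [3], a phenomenon they call *pathological sharpness*. In [4], they showed that subtracting the batch mean of the output lowers its order if the sample size $T$ grows with $M$. For fixed $T$, the eigenvalue remains of order $M$. Dividing by the batch standard deviation contributes only a constant factor in their analysis. They left the training dynamics open.

Later work showed what this sharpness costs. With the standard initialization, a single learning rate and the squared loss, training is stable only at rates $O(1/M)$, and the infinite-width network is then a kernel method [5–7]. The maximal update parameterization ($\mu$P) restores feature learning by rescaling the layers according to the width [7, 8]. Without such rescaling, a feature-learning limit is known for the cross-entropy loss, but its learning rate vanishes as $M^{-1/2}$ and its outputs diverge [9].

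We show that normalizing the *variance* of the output removes this obstruction. We first derive a law for the sharpness during training (Theorem 3.1). For the input model of [4], it reads
$$\frac1{\lambda_{max}(\theta_k)}\approx\frac1{\lambda_{max}(\theta_0)}+\sum_{j<k}\|\theta_{j+1}-\theta_j\|^2,$$
regardless of the depth, activation function, loss and mini-batches. We use it to prove global convergence with width-independent hyperparameters (Theorem 3.2). We then show that the kernel regime is unstable at every width-independent learning rate (Theorem 3.3), identify the infinite-width limit (Theorem 3.4), and separate it statistically from all kernel methods (Theorem 3.5). Other placements of the normalization keep the sharpness (Theorem 4.1).

## 2 Preliminaries

### 2.1 Model architecture

Consider a network with $L\ge3$ layers, hidden widths $M$ and one output:
$$u^l=W^lh^{l-1}+b^l,\qquad h^l=\phi(u^l),\qquad h^0=x\in\mathbb R^{M_0}.$$
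The initial parameter vector $\theta_0$ has independent entries $W^l_{ij}\sim\mathcal N(0,\sigma_w^2/M_{l-1})$ and $b^l_i\sim\mathcal N(0,\sigma_b^2)$, where $M_{l-1}$ is the fan-in and $\sigma_w>0$.

Fix $T\ge3$ inputs $x(t)$ and labels $y(t)$ with empirical mean zero and variance one. The output and the loss are
$$f(x)=\frac{u^L(x)-\mu(\theta)}{\sigma(\theta)},\qquad E(\theta)=\frac1{2T}\sum_t\big(y(t)-f(x(t))\big)^2,$$
where $\mu$ and $\sigma^2$ are the mean and variance of $u^L$ over the training inputs. All parameters are trained by gradient descent with the usual norm clipping [10]:
$$\theta_{k+1}=\theta_k-\min\Big\{\eta,\ \frac{\tau}{\|\nabla E(\theta_k)\|}\Big\}\nabla E(\theta_k).\tag{1}$$
Thus $\eta$ is the learning rate and $\tau$ is the largest permitted step length. Neither depends on $M$.

**Assumption 2.1.** *The function $\phi$ is Lipschitz and non-constant, and $\phi'$ is Lipschitz on each interval between finitely many kinks. As $M\to\infty$, we have $M_0/M\to\alpha_0\in[0,\infty)$ and $x(t)\cdot x(t')/M_0\to\Sigma_{tt'}$, with $\Sigma_{tt}>0$. The matrix $\mathbb E[\phi(z)\phi(z)^\top]$, where $z\sim\mathcal N(0,\sigma_w^2\Sigma+\sigma_b^2\mathbf 1\mathbf 1^\top)$, is positive definite.*

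This covers ReLU and tanh. At a kink, $\phi'$ denotes a fixed one-sided derivative. The last condition holds when $\Sigma$ is positive definite, and hence for the Gaussian inputs of [4], where $\Sigma=I$. It also holds for fixed, pairwise non-parallel inputs and non-polynomial $\phi$ [11].

Constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $L,T,\phi,\sigma_w,\sigma_b,\Sigma,\alpha_0$. "With high probability" (w.h.p.) means with probability tending to one as $M\to\infty$. For $z,z'\in\mathbb R^M$, we write $\langle z,z'\rangle=z\cdot z'/M$ and $|z|=\|z\|/\sqrt M$.

### 2.2 Sharpness and the scale of the output

Let $G$ be the orthogonal projector onto $\mathcal V=\mathbf 1^\perp\subset\mathbb R^T$. Define
$$v(\theta)=\frac{G\,(u^L(x(t)))_t}{\sqrt{MT}},\qquad n=\frac v{\|v\|},\qquad J=\frac{\partial v}{\partial\theta},\qquad K(\theta)=JJ^\top.$$
The vector of training outputs is $\sqrt T\,n$. The operator $K(\theta)$ on $\mathcal V$ is a centered, rescaled neural tangent kernel. We abbreviate $K=K(\theta_0)$, and a subscript $k$ denotes evaluation at $\theta_k$.

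Let $\gamma$ be the angle between $n$ and $\hat y=y/\sqrt T$. Put $P_n=I-nn^\top$ and $r=P_n\hat y$, so that $\|r\|=\sin\gamma$. The FIM $T^{-1}\sum_t\nabla f(x(t))\nabla f(x(t))^\top$ equals $J^\top P_nJ/\|v\|^2$. Hence
$$E=1-\cos\gamma,\qquad-\nabla E=\frac{J^\top r}{\|v\|},\qquad\lambda_{max}=\frac{\|P_nK(\theta)P_n\|}{\|v\|^2}.\tag{2}$$
At initialization, the eigenvalues of $K$ are of order one and $\|v_0\|$ is of order $M^{-1/2}$ (Lemma A.2). Pathological sharpness therefore comes from the smallness of $v_0$.

## 3 Feature learning under batch normalization in the last layer

### 3.1 Evolution of the largest eigenvalue

Call a sequence starting at $\theta_0$ *admissible* if
$$\theta_{k+1}=\theta_k+J_k^\top\chi_k,\qquad\chi_k\in\mathcal V,\qquad\chi_k\cdot v_k=0.\tag{3}$$
A function of batch-normalized outputs is invariant under shifts and positive rescalings of $u^L$. Gradient steps on it are therefore admissible, for any differentiable loss, mini-batches and learning rates.

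Let $s_k=\|\theta_{k+1}-\theta_k\|$, and define
$$\rho_k^2=v_0^\top K^{-1}v_0+\sum_{j<k}s_j^2,\qquad B_k=\omega(\rho_k)\,\frac{\rho_0+\sum_{j<k}s_j}{\rho_k}.$$
Here $\omega(R)=R^\beta\sqrt{\log(8+1/R)}$, with $\beta=1$ if $\phi$ has no kinks and $\beta=1/3$ otherwise.

**Theorem 3.1.** *Suppose Assumption 2.1. There is a constant $B_*>0$ such that, w.h.p., the following holds for all admissible sequences and all $k$ with $B_0,\dots,B_k\le B_*$. We have $\|v_k\|\asymp\rho_k$ and*
$$\lambda_{max}(\theta_k)=\big(1+O(B_k)\big)\frac{\Gamma(n_k)}{\rho_k^2},\qquad\Gamma(n):=(n^\top K^{-1}n)\,\|P_nKP_n\|\asymp1.\tag{4}$$
*If also $\rho_k\ge2\rho_0$, then*
$$\max_t|h^l(x(t);\theta_k)-h^l(x(t);\theta_0)|\asymp\rho_k\qquad(2\le l\le L-1).\tag{5}$$

Supplementary Material B contains the proof. Since $B_k\le\sqrt{k+1}\,\omega(\rho_k)$, the theorem permits steps whose length does not depend on $M$. It also covers infinitely many steps when their total length is comparable to a small $\rho_k$. It does not require the loss to decrease.

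When $\Sigma=I$, the operator $K$ converges to a multiple of the identity on $\mathcal V$ [4, Lemma A.1]. Then $\Gamma\to1$, and (4) becomes the law stated in the introduction.

Equations (4) and (5) also show that the squared movement of the features is of order $1/\lambda_{max}$. In this range, a network is pathologically sharp exactly when its features have moved by only $O(M^{-1/2})$.

### 3.2 Convergence with width-independent hyperparameters

The initial gradient has norm of order $\sqrt M$, so the first step of (1) is clipped. By (4), this step lowers $\lambda_{max}$ to order $\tau^{-2}$.

**Theorem 3.2.** *Suppose Assumption 2.1, and train by (1).*

*(i) There is a constant $c_0>0$ such that, if $0<\tau\le c_0$ and $0<\eta\le c_0\tau^2$, then w.h.p., simultaneously for all $k\ge1$ and $2\le l\le L-1$,*
$$E(\theta_k)\le Ce^{-c\eta k/\tau^2},\qquad\lambda_{max}(\theta_k)\asymp\tau^{-2},$$
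$$\max_t|h^l(x(t);\theta_k)-h^l(x(t);\theta_0)|\asymp\tau.$$
*Only the first step is clipped.*

*(ii) For each $\epsilon\in(0,1)$, there are $\tau_\epsilon,C_\epsilon>0$ with the following property. For every $\tau\le\tau_\epsilon$ and every $\eta>0$, w.h.p. the loss falls to $\epsilon$ within $C_\epsilon(1+\tau^2/\eta)$ steps. From the first step until then, $\lambda_{max}\le C\tau^{-2}$.*

Part (ii) includes learning rates far above $2/\lambda_{max}$. An unstable step increases $\rho_k$ and thereby lowers the sharpness.

One might try to keep the network near its initialization by a careful warm-up. The next theorem shows that this fails.

**Theorem 3.3.** *Suppose Assumption 2.1, and fix $\eta>0$ and $\tau\in(0,\infty]$. W.h.p., every parameter sequence that obeys (1) from some step onward either attains $f=\pm y$ exactly at a finite step or satisfies*
$$\limsup_k\|\theta_k-\theta_0\|\ge c\min\{1,\sqrt\eta\}.$$

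In the kernel regime, this distance is $O(M^{-1/2})$. For small $\eta$, the order $\sqrt\eta$ is attained in Theorem 3.2(i) with $\eta=c_0\tau^2$. Both theorems are proved in Supplementary Material C.

### 3.3 The infinite-width limit

The normalized output is unchanged if $u^L$ is divided by $\sqrt M$. After this division, recursion (3) for the weight matrices is the gradient recursion of $\mu$P [7]; see (S.1). The biases are asymptotically frozen, and so is the first layer if $\alpha_0=0$. The difficulty is that the rescaled output starts at zero in the limit, where the normalization is singular. The clipped step moves it away from this singularity.

For prescribed coefficients $\chi_0,\dots,\chi_{k-1}$, let $V_k$ and $\mathcal K_k$ be the limits of $v_k$ and $K(\theta_k)$ (Lemma D.1). We define a limiting training process as follows. Draw $n_0$ from the limiting law of $v_0/\|v_0\|$. For $k\ge1$, put $n_k=V_k/\|V_k\|$. With $r_k=P_{n_k}\hat y$, set
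$$\chi_k=\min\Big\{\frac\eta{\|V_k\|},\ \frac\tau{\sqrt{r_k^\top\mathcal K_kr_k}}\Big\}\,r_k,\qquad V_0=0,\quad 1/0=\infty.\tag{6}$$

**Theorem 3.4.** *Suppose Assumption 2.1 and that $\phi$ has no kinks. Fix $\eta,\tau>0$ and $N$. If $V_1,\dots,V_N\ne0$ almost surely, then the training outputs, losses, hidden-layer Gram matrices and $\lambda_{max}(\theta_k)$, for $1\le k\le N$, converge jointly in law to those of process (6).*

*The nonvanishing condition holds for every $\eta$ when $\tau$ is below a constant $\tau_N>0$. It holds for every $N$ in the setting of Theorem 3.2(i). On any compact set of positive pairs $(\eta,\tau)$ where it holds, the expected loss after $N$ steps converges uniformly to a continuous function.*

Hyperparameters optimized over such a set at one large width are thus nearly optimal over that set at all larger widths, with no rescaling. See Supplementary Material D for the proof.

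### 3.4 Effect on generalization

By a *kernel predictor* we mean any element of $\mathrm{span}\{1,f_0,k(x(1),\cdot),\dots,k(x(T),\cdot)\}$. The kernel $k$ and the function $f_0$ may be random but are independent of the target. The coefficients are arbitrary. This class contains the kernel limits obtained at learning rate $O(1/M)$ [5–7].

**Theorem 3.5.** *Suppose $M_0=d$, independent inputs $x\sim\mathcal N(0,I_d)$, and labels $y=\mathrm{sign}(w\cdot x)$ with $\|w\|=1$. Measure the test error by $\mathbb E_x(f(x)-y)^2$.*

*(i) Let $L\ge3$, $\phi=\tanh$ and $\sigma_b=0$. For every $\epsilon>0$ there is $A_\epsilon$ such that, if $d\ge A_\epsilon$ and $T\ge A_\epsilon d$, there are $\sigma_w,\tau>0$, independent of $M$ and $w$, with the following property. For every $\eta>0$ and all sufficiently large $M$, one step of (1) gives test error at most $\epsilon$ with probability at least $1-\epsilon$.*

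*(ii) For every integer $p\ge1$ there is $\epsilon_p>0$ such that the test error of every kernel predictor, averaged over uniform $w$, is at least $\epsilon_p-(T+2)(2p/d)^p$.*

To reach error $\epsilon_p/2$, kernel methods need $\Omega(d^p)$ samples, while the infinitely wide normalized network needs $O(d)$. Part (ii) is a standard dimension argument [12]. Both parts are proved in Supplementary Material E.

## 4 Pathological sharpness without output variance normalization

**Theorem 4.1.** *Suppose that the output is $u^L$ or $u^L-\mu$.*

*(i) Suppose Assumption 2.1 and un-normalized hidden layers. W.h.p., $\lambda_{max}\ge cM$ throughout the ball $\|\theta-\theta_0\|\le c$. For the output $u^L-\mu$ and fixed $\eta>0$, $\tau\le c$, the first step of (1) raises the loss to at least $c\tau^2M$ w.h.p.*

*(ii) Suppose that the pre-activations of layer $L-1$ are batch normalized to mean zero and variance one, and that $\phi$ is ReLU or is continuous and strictly monotone. Whatever normalization the earlier layers use, $\lambda_{max}\ge cM$ at every parameter value where the FIM is defined.*

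The proof is in Supplementary Material F. Part (ii) extends the order-$M$ lower bound of [4, Theorem 3.4], for fixed $T$, from initialization to the whole parameter space.

## 5 Related work

**Normalization and sharpness.** The analyses in [4, 13] concern initialization. Scale invariance makes squared weight norms grow by squared step lengths [14]. Norm growth alone changes the sharpness by a factor $1+O(\sum s_j^2)$, whereas the factor in (4) is of order $1+M\sum s_j^2$. The closest antecedents of our mechanism are studies of batch-normalized linear least squares [15, 16], and we borrow the orthogonality argument of [14, 15]. Sharpness reduction near a minimum under weight decay is analyzed in [17]. Convergence of weight-normalized two-layer networks is proved by kernel methods in [18].

**Parameterization and feature learning.** The $\mu$P recursion and the theorem we use to take its limit are due to Yang and Hu [7]. Their classification assumes an un-normalized output and no clipping, so our results do not contradict it. The closest result for the standard parameterization is that of Haas et al. [9]. In their setting, a width-independent learning rate is unstable for both the squared and cross-entropy losses. Hayou [19] proved, for linear networks, that learning rates transfer under $\mu$P and fail to transfer under the standard parameterization. To our knowledge, a feature-learning limit with bounded outputs, standard initialization and a single width-independent learning rate has not been established before.

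**Gradient descent in wide networks.** Our Jacobian estimate follows the perturbative approach of [20, 21]. The role of the output scale in lazy training was identified in [20]; here training itself selects that scale. The idea that one large step can outperform kernels appears in [22], for two-layer networks whose readout is refitted afterwards.

## 6 Discussion

The two operations in last-layer batch normalization have different roles. Mean subtraction removes an outlying eigenvalue at initialization when $T$ is large [4]. Variance normalization lets the output scale grow during training, which removes the factor $M$ even for fixed $T$.

Our results have several limits. They concern a scalar output with fixed depth and sample size. The convergence theorems require a small, although width-independent, $\tau$, and convergence to exactly zero loss is proved only for $\eta\le c_0\tau^2$. For large $\tau$, Theorem 3.4 retains a nonvanishing hypothesis. Theorem 3.5 uses a small $\sigma_w$ and a large $\tau$ that may depend on $d$ and $T$. Natural next problems are exact convergence for every ratio $\eta/\tau^2$, and extensions to vector outputs and other scale-invariant losses.

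# Supplementary Materials

## A The Jacobian near initialization

### A.1 Deterministic estimates

Put $a=\sqrt M(W^L)^\top$ and $U=u^L/\sqrt M=\langle a,h^{L-1}\rangle+b^L/\sqrt M$. Define backward signals by
$$g^{L-1}=a,\qquad\delta^l=\phi'(u^l)\odot g^l,\qquad g^{l-1}=(W^l)^\top\delta^l.$$
For $l<L$,
$$\nabla_{W^l}U=\frac{\delta^l(h^{l-1})^\top}M,\qquad\nabla_{b^l}U=\frac{\delta^l}M,\qquad\nabla_{W^L}U=\frac{(h^{L-1})^\top}{\sqrt M}.\tag{S.1}$$
An argument $t$ denotes evaluation at $x(t)$. We have $v=G(U(t))_t/\sqrt T$, so $b^L$ plays no role.

These formulas also define $J$ at kinks. A Lipschitz function has derivative zero almost everywhere on each of its level sets. The chain rule therefore holds almost everywhere along each segment, and
$$v(\theta+\Delta)-v(\theta)=\int_0^1J(\theta+s\Delta)\Delta\,ds.\tag{S.2}$$

**Lemma A.1.** *Suppose that both $\theta$ and $\tilde\theta$ satisfy $\|W^l\|_{op}\le A$ for $l\ge2$, $|b^l|\le A$ for $l<L$, and $|u^1(t)|\le A$. Put $R=\|\tilde\theta-\theta\|$. Then $\|J\|\le C_A$, $|\tilde u^l(t)-u^l(t)|\le C_AR$ for $l<L$, and*
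$$\|J(\tilde\theta)-J(\theta)\|\le C_AR+C_A\max_{l,t}\big|\big(\phi'(\tilde u^l(t))-\phi'(u^l(t))\big)\odot g^l(t)\big|.$$

*Proof.* The quantities $\|x(t)\|/\sqrt M$ are bounded. Forward induction bounds $|h^l|$ and $|\tilde u^l-u^l|$, and backward induction bounds $|\delta^l|$. Moreover $|\tilde a-a|\le R$, and
$$\tilde\delta^l-\delta^l=\phi'(\tilde u^l)\odot(\tilde g^l-g^l)+(\phi'(\tilde u^l)-\phi'(u^l))\odot g^l,$$
$$\tilde g^{l-1}-g^{l-1}=(\tilde W^l)^\top(\tilde\delta^l-\delta^l)+(\tilde W^l-W^l)^\top\delta^l.$$
Iterate these identities and substitute into (S.1), using $\|zz'^\top/M\|_F=|z||z'|$. ∎

### A.2 Random initialization

Let $\Pi_l$ be the coordinate projection onto the parameters of layer $l$.

**Lemma A.2.** *Under Assumption 2.1, $\sqrt M\,v_0$ converges in law to a nondegenerate centered Gaussian on $\mathcal V$. W.h.p., the following hold.*

*(a) The bounds of Lemma A.1 hold with a constant $A$ throughout $\|\theta-\theta_0\|\le1$.*

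*(b) For $M^{-0.6}\le R\le1$ and $\|\theta-\theta_0\|\le R$, we have $\|J(\theta)-J_0\|\le C\omega(R)$.*

*(c) On $\mathcal V$, we have $J_0\Pi_lJ_0^\top\succeq cI$ for $l=2$ and $l=L$.*

*(d) $M^{-0.6}\le\rho_0\le M^{-0.4}$.*

*Proof.* (a) follows from the standard bound on Gaussian operator norms and the law of large numbers.

(c) Given layer $l-1$, the vectors $(u_i^l(t))_t$ are i.i.d. Gaussian. Hence the Gram matrices $(\langle h^l(t),h^l(t')\rangle)$ converge to deterministic limits $\Phi^l$. By assumption, $\Phi^1\succ0$. If $\Phi^l\succ0$, the next limiting pre-activation has full support in $\mathbb R^T$. Since $\phi$ is non-constant, $\Phi^{l+1}\succ0$. This proves (c) for $l=L$.

Fix one input, and condition on its forward signals and on $\delta^{l+1}$. These involve $W^{l+1}$ only through $W^{l+1}h^l$. Thus $g^l$ is conditionally Gaussian, with covariance at least $\sigma_w^2|\delta^{l+1}|^2$ times the projector onto $(h^l)^\perp$. A positive fraction of the numbers $\phi'(u_i^l)$ are bounded away from zero. Therefore $|\delta^l|\ge c|\delta^{l+1}|$ w.h.p. Likewise $|\delta^{L-1}|\ge c$, so $|\delta^2(t)|\ge c$ for all $t$.

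The Gram matrix of the gradients $\nabla_{W^2}U(t)$ has entries $\langle\delta^2(t),\delta^2(t')\rangle\langle h^1(t),h^1(t')\rangle$. By the Schur product theorem, its least eigenvalue is at least $\min_t|\delta^2(t)|^2(\lambda_{min}(\Phi^1)-o(1))$. This proves (c) for $l=2$.

(d) Given the hidden layers, $\sqrt M\,v_0$ is centered Gaussian, with covariance tending to $\sigma_w^2G\Phi^{L-1}G/T$. This gives the Gaussian limit. Together with (a) and (c), it gives (d).

(b) Given hidden weights of bounded operator norm, $g^l(t)$ is a linear image of the Gaussian vector $a$, with covariance at most $CI$. For small $c$, the average $M^{-1}\sum_i\exp(c\,g_i^l(t)^2)$ has bounded mean. Its variance is $O(1/M)$ by the Gaussian Poincaré inequality. It is therefore at most $C$ w.h.p., and then
$$|g^l\odot\mathbf 1_{|g_i^l|>Q}|\le Ce^{-c'Q^2}\qquad\text{for all }Q.$$

Let $D=\phi'(u^l(\theta))-\phi'(u^l(\theta_0))$. Without kinks, $|D|\le CR$.

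With kinks, apply the Dvoretzky–Kiefer–Wolfowitz inequality to the conditionally i.i.d. pre-activations. W.h.p., simultaneously for all $q>0$, at most a fraction $C(q+M^{-0.4})$ of them lie within $q$ of a kink. At most a fraction $CR^2/q^2$ move by $q$ or more. Taking $q=R^{2/3}$ gives $|D|\le CR^{1/3}$.

In both cases, $|D\odot g^l|\le CQR^\beta+Ce^{-c'Q^2}$. Take $Q=C\sqrt{\log(8+1/R)}$ and apply Lemma A.1. ∎

We work on this event in Sections B, C and F. By (S.2) and Lemma A.2, there is a constant $R_*>0$ with the following property. If $\chi\in\mathcal V$ and both $\theta$ and $\theta'=\theta+J(\theta)^\top\chi$ lie within $R_*$ of $\theta_0$, then
$$\|\theta'-\theta\|\asymp\|\chi\|,\qquad v'=v+\tilde K\chi,\qquad\|\tilde K\|\le C,\qquad\chi^\top\tilde K\chi\ge c\|\chi\|^2.\tag{S.3}$$
Here $\tilde K$ is the average of $J$ along the segment, multiplied by $J(\theta)^\top$.

## B Proof of Theorem 3.1

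The function $\omega$ is increasing, $\omega(4R)\le4\omega(R)$, and $B_k\ge\omega(\rho_k)$. For small $B_*$, we therefore have $4\rho_k\le\min\{1,R_*\}$.

We show by induction that $\|\theta_k-\theta_0\|\le3\rho_k$. If this holds before time $k$, then $\theta_0,\dots,\theta_k$ lie within $4\rho_k$ of $\theta_0$. On that ball, $\|J-J_0\|\le\varepsilon:=C\omega(\rho_k)$. For $j<k$, equations (S.2) and (S.3) give
$$\theta_{j+1}-\theta_j=J_0^\top\chi_j+O(\varepsilon s_j),\qquad v_{j+1}-v_j=K\chi_j+O(\varepsilon s_j).\tag{S.4}$$

Put $z_j=K^{-1/2}v_j$. The leading part of its increment is $K^{1/2}\chi_j$. This vector has norm $\|J_0^\top\chi_j\|=(1+O(\varepsilon))s_j$. It is orthogonal to $z_j$, because $\chi_j\cdot v_j=0$. Hence
$$\|z_{j+1}\|=\sqrt{\|z_j\|^2+s_j^2}+O(\varepsilon s_j).$$
The map $x\mapsto\sqrt{x^2+s_j^2}$ is 1-Lipschitz, and $\|z_0\|=\rho_0$. Summing the errors gives
$$\|z_k\|=\rho_k+O\Big(\varepsilon\sum_{j<k}s_j\Big)=(1+O(B_k))\rho_k.\tag{S.5}$$

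Let $\bar\chi=\sum_{j<k}\chi_j$. Summing (S.4) gives
$$\theta_k-\theta_0=J_0^\top\bar\chi+O(B_k\rho_k),\qquad z_k-z_0=K^{1/2}\bar\chi+O(B_k\rho_k).\tag{S.6}$$
The two leading terms have the same norm. Thus $\|\theta_k-\theta_0\|\le(2+CB_*)\rho_k\le3\rho_k$, which closes the induction.

Now $\|z_k\|^2=\|v_k\|^2\,n_k^\top K^{-1}n_k$ and $K(\theta_k)=K+O(B_k)$. Also $\|P_nKP_n\|\asymp1$, since $\dim\mathcal V\ge2$. Substituting (S.5) into (2) proves (4).

The upper bound in (5) follows from Lemma A.1. For the lower bound, $\rho_k\ge2\rho_0$ and (S.5)–(S.6) give $\|\bar\chi\|\ge c\rho_k$. Let $\theta'$ agree with $\theta_k$ in layers $1,\dots,l$ and with $\theta_0$ in the other layers. By (S.2) and (S.6),
$$v(\theta')-v_0=\sum_{i\le l}J_0\Pi_iJ_0^\top\bar\chi+O(B_k\rho_k).$$
For $l\ge2$ and small $B_*$, Lemma A.2(c) shows that this vector has norm at least $c\rho_k$. The layers above $l$ are the same at $\theta'$ and $\theta_0$, and their operator norms are bounded. Hence its norm is also at most $C\max_t|h^l(t;\theta_k)-h^l(t;\theta_0)|$. ∎

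## C Gradient descent

### C.1 One step

Consider a step of (1) inside the ball of radius $R_*$, with $r\ne0$. Write its coefficient as $\chi=\nu\|v\|r$. Then $\nu\le\eta/\|v\|^2$, with equality if the step is not clipped. By (S.3),
$$v'=\|v\|(n+\nu\tilde Kr),\qquad s\asymp\nu\|v\|\sin\gamma.\tag{S.7}$$
Call the step *small* if $\nu\le\nu_0$, for a sufficiently small constant $\nu_0$, and *large* otherwise.

**Small steps.** The function $x\mapsto\hat y\cdot x/\|x\|$ has gradient $r$ at $n$ and a bounded Hessian near the unit sphere. A small step therefore satisfies
$$\cos\gamma'\ge\cos\gamma+c\nu\sin^2\gamma.$$
Also $|\gamma'-\gamma|\le C\nu\sin\gamma\le\sin\gamma$, so the sine is at most $2\sin\gamma$ on $[\gamma',\gamma]$. Since the derivative of $\log\tan(\gamma/2)$ is $1/\sin\gamma$, we obtain
$$\gamma-\gamma'\ge c\nu\sin\gamma\ge\frac{c's}{\|v\|},\qquad\tan\frac{\gamma'}2\le e^{-c'\nu}\tan\frac\gamma2.\tag{S.8}$$

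Consider a run of consecutive small steps to which Theorem 3.1 applies. The angle decreases by at most $\pi$, so $\sum s_j/\rho_j\le C$. Moreover $\rho_{j+1}\le\rho_j(1+s_j/\rho_j)$. Consequently,
$$\text{a run of small steps starting at time }m\text{ has total length at most }C\rho_m.\tag{S.9}$$

**Distance from the maximum of the loss.** Put $D=\|n+\hat y\|=2\cos(\gamma/2)$. Taking the inner product of $n'+\hat y$ with $r/\|r\|$, and using (S.3) and (S.7), gives
$$D'\ge\sin\gamma+c\min\{1,\nu\sin\gamma\}.\tag{S.10}$$
We have $\|n'-n\|\le C\min\{1,\nu\sin\gamma\}$, so every step satisfies $D'\ge D/C$. Small steps do not decrease $D$. For a large step with $D$ below a sufficiently small constant, (S.10) gives
$$D'\ge(1+c\nu_0)D\sqrt{1-D^2/4}\ge D.$$
Thus in all cases
$$D'\ge\min\{D,c\}.\tag{S.11}$$

### C.2 Proof of Theorem 3.2

By Lemma A.2 and $T\ge3$, we have $\|\nabla E(\theta_0)\|\to\infty$ and $\rho_0\to0$ in probability. So w.h.p. $s_0=\tau\ge2\rho_0$.

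Write $S_k=\sum_{j<k}s_j$. Suppose that $S_k\le A\tau$, for a constant $A$ chosen below. Then $\rho_j\ge\tau$ for $1\le j\le k$, and
$$B_j\le(A+1)\,\omega((A+1)\tau).$$
If $\tau$ is small enough in terms of $A$, Theorem 3.1 and Section C.1 apply up to time $k$. We will deduce $S_k\le(A-1)\tau$. Since every step has length at most $\tau$, this closes an induction on $k$.

At the first step, $\nu\sin\gamma\asymp\tau/\rho_0$. Hence (S.10) and (S.11) give $D_j\ge c$ for $1\le j\le k$.

(i) For $j\ge1$ we have $\|v_j\|\ge c\tau$. If $c_0$ is small, then $\eta\|\nabla E\|\le C\eta/\tau<\tau$ and $\eta/\|v_j\|^2\le\nu_0$. All steps after the first are therefore unclipped and small. By (S.9), $S_k\le C_1\tau$, with $C_1$ independent of $A$. Choose $A=C_1+1$.

It follows that $\rho_k\asymp\tau$ and $\nu_k\asymp\eta/\tau^2$ for all $k\ge1$. The bounds on sharpness and features follow from Theorem 3.1. The loss bound follows from (S.8), $\tan(\gamma_1/2)\le C$ and $E\le2\tan^2(\gamma/2)$.

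(ii) Consider the steps after the first and before the loss reaches $\epsilon$. At these steps,
$$\sin\gamma=D\sqrt{E/2}\ge c\sqrt\epsilon.$$
A large step then satisfies $\tau\ge s_j\ge c\sqrt\epsilon\,\rho_j$. It can occur only when $\rho_j\le C\tau/\sqrt\epsilon$, and it multiplies $\rho_j^2$ by at least $1+c\epsilon$. There are thus at most $C\epsilon^{-1}\log(C/\epsilon)$ large steps.

Each maximal run of small steps starts with $\rho\le C\tau/\sqrt\epsilon$. By (S.9), its total length is at most $C\tau/\sqrt\epsilon$. Hence $S_k\le C'_\epsilon\tau$, and we choose $A=C'_\epsilon+1$.

Each of these small steps has length at least $c_\epsilon\min\{\tau,\eta/\tau\}$. By (S.8), it decreases $\gamma$ by at least $c'_\epsilon\min\{1,\eta/\tau^2\}$. This bounds the number of steps in each run, and hence the total number. Finally, $\rho_k\ge\tau$ gives the bound on $\lambda_{max}$. ∎

### C.3 Proof of Theorem 3.3

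Suppose that the sequence eventually remains within $R=c_*\min\{1,\sqrt\eta\}$ of $\theta_0$, where $c_*$ is a small constant. W.h.p. $\|v_0\|\le R$, so $\|v\|\le CR$ on this ball.

The vector $v$ is linear in $W^L$. The increment of $W^L$ therefore has inner product $\chi_k\cdot v_k=0$ with $W_k^L$. By Lemma A.2(b,c),
$$\|W^L_{k+1}\|^2-\|W^L_k\|^2=\|\Pi_LJ_k^\top\chi_k\|^2\ge c\|\chi_k\|^2.$$
The weights are bounded, so $\chi_k\to0$. Clipping is then eventually inactive. Thus $\|\chi_k\|=\eta\sin\gamma_k/\|v_k\|$ for large $k$, and $\sin\gamma_k\to0$.

Let $q=P_{\hat y}v$, so that $\|q\|=\|v\|\sin\gamma$. If $q\ne0$, put $\hat r=r/\|r\|$. Then $P_{\hat y}\hat r=\hat r-(\sin\gamma)\hat y$. For large $k$, (S.3) gives
$$\|q'-q\|\ge(v'-v)\cdot P_{\hat y}\hat r\ge(c-C\sin\gamma)\|\chi\|\ge\frac{c\eta}{2\|v\|^2}\|q\|\ge3\|q\|,$$
provided $c_*$ is small enough. Thus $\|q\|$ at least doubles at every sufficiently late step. Since it is bounded, it must vanish at a finite step. This means $f=\pm y$ on the training set. ∎

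## D The infinite-width limit

We use the Master Theorem of [7, Theorem 7.4] in the following form. Start with finitely many independent $M\times M$ matrices with i.i.d. $\mathcal N(0,\sigma^2/M)$ entries, vectors independent of them whose coordinate tuples are i.i.d. Gaussian, and convergent deterministic scalars. Perform a fixed finite sequence of operations of three kinds:

- multiply a vector by one of the matrices or its transpose;
- apply, coordinatewise, a pseudo-Lipschitz function of earlier vectors and scalars;
- average such a function over the coordinates to obtain a scalar.

Then every resulting scalar converges almost surely to a deterministic limit.

**Lemma D.1.** *Suppose that $\phi$ has no kinks. Let $\theta_{k+1}=\theta_k+J_k^\top\chi_k$, for arbitrary $\chi=(\chi_0,\dots,\chi_{N-1})\in\mathcal V^N$. For $k\le N$, the values $U(t;\theta_k)$, the hidden-layer Gram matrices and $K(\theta_k)$ converge in probability to deterministic continuous functions of $\chi$, uniformly on compact sets. If $M_0$ is fixed, the same holds for $U(x;\theta_k)$ jointly in $(x,\chi)$.*

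*Proof.* Fix $\chi$. By (S.1), each trained matrix is its initial value plus finitely many terms proportional to $\delta h^\top/M$. Such a term acts on $z$ as $\delta\langle h,z\rangle$, and similarly for its transpose. The first layer involves the inputs only through their convergent Gram matrix and $M_0/M$. All signals are therefore generated by the operations above. This proves convergence at $\chi$, and also convergence of the empirical fourth moments of all $g^l$.

On a compact set of coefficients, the hypotheses of Lemma A.1 hold along all trajectories w.h.p., by induction on $k$. Since $\phi'$ is bounded and Lipschitz, Cauchy–Schwarz gives
$$|(\phi'(\tilde u)-\phi'(u))\odot g|\le C|\tilde u-u|^{1/2}\Big(\frac1M\sum_ig_i^4\Big)^{1/4}.$$
Apply Lemma A.1 with the trajectory of $\chi$ as the reference. Induction shows that, w.h.p., simultaneously for all $\|\tilde\chi-\chi\|\le1$,
$$\|\theta_k(\tilde\chi)-\theta_k(\chi)\|+\|J_k(\tilde\chi)-J_k(\chi)\|\le C_\chi\|\tilde\chi-\chi\|^{2^{-k}},$$
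where $C_\chi$ is deterministic. Continuity of the limits follows, and a finite cover gives uniform convergence. For fixed $M_0$, the Lipschitz constant of $U$ in $x$ is also bounded w.h.p. ∎

**Proof of Theorem 3.4.** By (2), algorithm (1) uses the coefficients
$$\chi_k=\min\{\eta/\|v_k\|,\ \tau/\|J_k^\top r_k\|\}\,r_k.$$
By Lemma A.2, $v_0\to0$ and $r_0$ converges in law to an almost surely nonzero vector. Hence $\chi_0$ converges in law to the value in (6).

For $k\ge1$, the coefficient is a continuous function of $(v_k,K(\theta_k))$ wherever $v_k\ne0$. The uniformity in Lemma D.1 permits the substitution of random, tight coefficients. Induction and the continuous mapping theorem now give joint convergence. Formula (2) gives the convergence of $\lambda_{max}$.

If $\tau\le\tau_N$, then $B_k\le(N+1)\omega((N+1)\tau)\le B_*$ for $k\le N$. Theorem 3.1 gives $\|v_k\|\ge c\tau$ w.h.p. for $1\le k\le N$. Section C.2 gives the same bound for all $k\ge1$ in the setting of Theorem 3.2(i). Convergence of $v_k$ requires nonvanishing only at earlier times, so induction gives $\|V_k\|\ge c\tau$ almost surely.

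The convergence argument also applies along any sequence $(\eta_M,\tau_M)\to(\eta,\tau)$. Since $0\le E\le2$, the expected losses converge along every such sequence. On a compact set, this implies uniform convergence to a continuous function. ∎

## E Learning a halfspace

In this section, $\sigma$ denotes $\sigma_w$, and $X$ is the $d\times T$ input matrix. For $\xi\sim\mathcal N(0,1)$, define
$$\psi(z)=\mathbb E[\xi\tanh(z\xi)]=z\,\mathbb E[\tanh'(z\xi)].$$
This function is strictly increasing and tends to $\pm\sqrt{2/\pi}$ as $z\to\pm\infty$.

### E.1 The output after one step

Fix the data and $\kappa\in\mathcal V$. Let $U_\sigma(x;\kappa)$ be the infinite-width limit of $U(x)$ after the step $\sigma^{-L}\sum_t\kappa_t\nabla U(t)$.

**Lemma E.1.** *Suppose $\sigma\to0$ and $\kappa^\sigma\to\kappa$. Put $m=X\kappa$ and $z=m\cdot x/d$. Then*
$$\sigma^{2-L}U_\sigma(x;\kappa^\sigma)\to(L-1)\psi(z).$$
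*For small $\sigma$, the left side is bounded in absolute value by $C\|x\|$, with $C$ independent of $\sigma$ and $x$.*

*Proof.* Write $A\simeq A'$ if $|A-A'|\to0$ in probability when first $M\to\infty$ and then $\sigma\to0$. For matrices, use the Frobenius norm. Cauchy–Schwarz gives the following rule:

> If $A\simeq A'$ and $D\simeq D'$, the entries of $D,D'$ lie in $[0,1]$, and $A'$ has bounded limiting fourth moment, then $D\odot A\simeq D'\odot A'$.

Every comparison vector $A'$ below is independent of $\sigma$ and has a finite limiting fourth moment by the Master Theorem.

**The step.** Write $W^l=\sigma Z^l$ for $l<L$, and $a=\sigma\xi^{L-1}$. Define
$$p^l(x)=Z^l\cdots Z^1x,\qquad\xi^{l-1}=(Z^l)^\top\xi^l.$$
Since $\phi(0)=0$ and $\phi'(0)=1$, the rule gives $\sigma^{-l}h^l\simeq p^l$ and $\sigma^{l-L}\delta^l\simeq\xi^l$ at initialization. By (S.1),
$$\sigma\Delta W^l\simeq\frac{\xi^lp^{l-1}(m)^\top}M\quad(2\le l<L),\qquad\sigma\Delta a\simeq p^{L-1}(m).\tag{S.12}$$
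For fixed $\sigma$, the updates of $W^1$ and of the biases have norm $O(M^{-1/2})$. They can be omitted by Lemma A.1.

**A parity decomposition.** Let $h^l_\pm$ be the activations at $x$ for the hidden matrices $W^l\pm\Delta W^l$. Put
$$e^l=\tfrac12(h^l_++h^l_-),\qquad o^l=\tfrac12(h^l_+-h^l_-).$$
Replacing $a$ by $-a$ preserves the initial distribution and exchanges $h_+$ with $h_-$. The scalars $\langle h^l(t),o^l\rangle$ and $\langle a,e^{L-1}\rangle$ therefore have symmetric laws. Their limits as $M\to\infty$ are deterministic, so these limits are zero. In particular, $|\Delta W^{l+1}o^l|\to0$ and $\langle\Delta a,o^{L-1}\rangle\to0$.

Up to errors that vanish as $M\to\infty$ for fixed $\sigma$, we thus have $h^l_\pm=\phi(P^l\pm Q^l)$, where
$$P^l=W^le^{l-1},\qquad Q^l=W^lo^{l-1}+\Delta W^le^{l-1},$$
and
$$U=\langle a,o^{L-1}\rangle+\langle\Delta a,e^{L-1}\rangle.\tag{S.13}$$

Because $\phi$ is odd, $e^l=D\odot P^l$, where $D_i$ is the average of $\phi'$ between $Q_i^l-P_i^l$ and $Q_i^l+P_i^l$. Likewise $o^l=\tilde D\odot Q^l$, where $\tilde D_i$ is its average between $P_i^l-Q_i^l$ and $P_i^l+Q_i^l$. Both averages lie in $[0,1]$. Starting from $e^1=h^1(x)$ and $o^1=0$, induction gives, in the limit $M\to\infty$,
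$$|e^l|\le C\sigma^l\|x\|,\qquad|o^l|\le C\sigma^{l-2}\|x\|.$$
With (S.13), this proves the stated bound.

**The limit $\sigma\to0$.** In layer 2, $\sigma^{-2}P^2\simeq p^2(x)$ and $Q^2\simeq z\xi^2$. In higher layers, $P^l\simeq0$ and $Q^l\simeq0$, so $D\simeq\mathbf 1$ and $\tilde D\simeq\mathbf 1$. The rule gives $\sigma^{-l}e^l\simeq\bar e^l$ and $\sigma^{2-l}o^l\simeq\bar o^l$, where
$$\bar e^2=\phi'(z\xi^2)\odot p^2(x),\qquad\bar o^2=\phi(z\xi^2),$$
and, for $l\ge3$,
$$\bar e^l=Z^l\bar e^{l-1},\qquad\bar o^l=Z^l\bar o^{l-1}+\xi^l\langle p^{l-1}(m),\bar e^{l-1}\rangle.$$
Substitute into (S.13) and use $|\xi^l|\to1$. The required limit equals the limit of
$$\langle\xi^2,\phi(z\xi^2)\rangle+\sum_{l=2}^{L-1}\langle p^l(m),\bar e^l\rangle.$$

The empirical law of the coordinates of $\xi^2$ tends to $\mathcal N(0,1)$, with convergence of moments. So the first term tends to $\psi(z)$.

For a term in the sum, let $Y=Z^l\cdots Z^3$, with $Y=I$ when $l=2$. Condition on everything except $Z^2$. The pairs $(p_i^2(m),p_i^2(x))$ are then i.i.d. Gaussian, with cross-covariance tending to $z$. The term is a bilinear form in these pairs with conditional variance $O(1/M)$. Its conditional mean is
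$$(z+o(1))\,\frac1M\sum_i(Y^\top Y)_{ii}\,\phi'(z\xi_i^2).$$
Each $(Y^\top Y)_{ii}$ is distributed as a product of $l-2$ independent $\chi^2_M/M$ variables, so $M^{-1}\sum_i|(Y^\top Y)_{ii}-1|\to0$. Each term therefore tends to $\psi(z)$ as well. ∎

### E.2 Proof of Theorem 3.5(i)

Discard the event that all labels agree, which has probability $2^{1-T}$. Standardizing the labels multiplies $\nabla E$ by a positive constant and does not affect a clipped step. W.h.p., the first step is
$$\tau\,\frac{\sum_tr_t\nabla U(t)}{\|\sum_tr_t\nabla U(t)\|}.$$
We may take $r=\bar y-(\bar y\cdot n_0)n_0$, where $\bar y=Gy/\sqrt T$.

Let first $M\to\infty$ and then $\sigma\to0$. Since $\sigma^{1-L}h^{L-1}\simeq p^{L-1}$, the direction $n_0$ converges in law to
$$n=\frac{GX^\top w'}{\|GX^\top w'\|},\qquad w'\sim\mathcal N(0,I_d)\text{ independent of the data}.$$
The limiting $r$ satisfies $Xr\ne0$ almost surely. Indeed, $w\cdot X\bar y>0$, and $XGX^\top w'$ is almost surely not parallel to $X\bar y$.

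By (S.12), the denominator of the step is asymptotic to $\sigma^{L-1}\sqrt{(L-1)/d}\,\|Xr\|$. Choose
$$\tau=\frac{\Lambda\sqrt{(L-1)d}}\sigma,\qquad\Lambda>0.$$
The coefficient $\kappa$ in Lemma E.1 then tends in law to $\Lambda d\,r/\|Xr\|$. This gives $z=\Lambda\hat w\cdot x$, where $\hat w=Xr/\|Xr\|$.

Lemmas D.1 and E.1 show that $\sigma^{2-L}U$ converges in law to $(L-1)\psi(\Lambda\hat w\cdot x)$, jointly on the training set and in $L^2(\mathcal N(0,I_d))$. For domination, use the boundedness of tanh in the first limit and the bound $C\|x\|$ in the second. The limit is non-constant on the training set, because $r\perp\mathbf 1$ and $r\cdot X^\top\hat w>0$.

The normalization removes the positive prefactor. Letting $\Lambda\to\infty$, the predictor therefore converges in law to $\mathrm{sign}(\hat w\cdot x)$, standardized over the training set.

It remains to bound the error of this predictor. The following $O_P$ estimates are uniform in $T\ge d\ge2$. A second-moment calculation gives
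$$X\bar y/\sqrt T=\sqrt{2/\pi}\,w+O_P(\sqrt{d/T}).$$
Given $w'$, the quantity $\|GX^\top w'\|^2$ is distributed as $\|w'\|^2\chi^2_{T-1}$. Also $w'\cdot X\bar y/\sqrt T=O_P(1)$ by independence. Hence $\bar y\cdot n=O_P(d^{-1/2})$. Since $\|X\|_{op}=O_P(\sqrt T)$, we obtain
$$\angle(\hat w,w)=O_P\big(\sqrt{d/T}+d^{-1/2}\big).$$

The test error of $\mathrm{sign}(\hat w\cdot x)$ is $4\angle(\hat w,w)/\pi$. Halfspaces through the origin have VC dimension $d$. By uniform convergence, the training mean and variance of this function are $O_P(\sqrt{d/T})$ and $1+O_P(\sqrt{d/T})$.

For large $A_\epsilon$, the limiting predictor thus has error below $\epsilon/2$ with probability above $1-\epsilon/2$. Choose $\Lambda$ large, then $\sigma$ small, then $M$ large. By rotational invariance, these choices do not depend on $w$. ∎

### E.3 Proof of Theorem 3.5(ii)

Write $\hat x=x/\|x\|$ and $y_w(x)=\mathrm{sign}(w\cdot x)$. For uniform $w$,
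$$\mathbb E_w[y_w(x)y_w(x')]=\frac2\pi\arcsin(\hat x\cdot\hat x')=\sum_jc_j(\hat x\cdot\hat x')^j.$$
The $c_j$ are non-negative and sum to one, and infinitely many are positive. Put $\epsilon_p=\sum_{j\ge2p}c_j>0$.

Each kernel $(\hat x\cdot\hat x')^j$ defines a positive operator of trace one on $L^2$. For $j\ge2p$, the Schur test bounds its norm by $\mathbb E\,\hat x_1^{2p}\le(2p/d)^p$.

Condition on the inputs, the kernel and $f_0$. Every predictor of finite error lies in a subspace of $L^2$ that has dimension at most $T+2$ and does not depend on $w$. If $\Pi$ is the projector onto this subspace, then
$$\mathbb E_w\|\Pi y_w\|^2\le1-\epsilon_p+(T+2)(2p/d)^p.$$
The test error is at least $1-\|\Pi y_w\|^2$. ∎

## F Proof of Theorem 4.1

A second-moment matrix dominates the corresponding covariance matrix. The FIM of $u^L$ therefore dominates that of $u^L-\mu$, and it suffices to treat the latter.

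(i) The FIM is $MJ^\top J$, so Lemma A.2(b,c) gives the eigenvalue bound. The loss is $\frac12\|\sqrt Mv-\hat y\|^2$. Its initial gradient norm diverges in probability, so the first step has length $\tau$ w.h.p. By (S.3), $\|v_1-v_0\|\ge c\tau$. Since $v_0\to0$, the new loss is at least $c'\tau^2M$.

(ii) The normalized pre-activations of a unit form a vector in the compact set $\{u\in\mathcal V:\|u\|^2=T\}$. Each vector in this set has a positive and a negative entry, so $\phi(u)$ is non-constant. By compactness, its empirical variance is at least $c>0$. The $W^L$ block of the FIM therefore has trace at least $cM$. Its rank is at most $T$, so $\lambda_{max}\ge cM/T$. ∎
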